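# Optimal Query Exponents for Region-Bounded Learning of Timed Automata with Hidden Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Teng, Zhang and An learn deterministic timed automata with $k$ clocks from a powerful teacher, who reveals clock resets, and at exponentially higher cost from a normal teacher, who does not. We determine how many queries the missing information costs. Let the target have at most $n$ transitions, constants at most $\kappa$ and region bound $\Lambda$, and let the resets of $j$ clocks be hidden. Call a learner *region-bounded* if its hypotheses have $(n\Lambda)^{O(1)}$ symbolic states and its query words have length $(n\Lambda h)^{O(1)}$, where $h$ is the length of the longest counterexample. Its computation time is not restricted.

For fixed $k$, the optimal number of queries of such learners is $\kappa^{\min(j,k-1)}$, up to factors polynomial in $n$, $\log\kappa$ and $\log h$. For growing $k$ and a normal teacher, it is $\Lambda^{1\pm o(1)}$ up to the same factors. To make this cost polynomial, about $n$ queries that reveal all resets are necessary and sufficient, up to factors polynomial in $k$ and $\log(n\kappa)$. Finally, we drop region-boundedness. For each fixed $k\ge5$, learning from a normal teacher with $\mathrm{poly}(n,\log\kappa)$ queries requires timed-automaton hypotheses with exponentially many clocks or doubly exponentially many locations. All lower bounds are unconditional and hold for randomized learners.

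## 1 Introduction

In active automata learning, a learner identifies an unknown language by asking a teacher whether a word belongs to it and whether a hypothesis recognizes it. Angluin [3] showed that polynomially many such queries suffice for finite automata. The number of queries has been the usual measure of cost since then.

Timed automata [1] add an obstacle, because a timed word does not show where the clocks are reset. Teng, Zhang and An [22] study this obstacle for deterministic timed automata (DTA) with $k$ clocks and constants at most $\kappa$. Their bounds involve the region bound
$$\Lambda=k!\,2^k(2\kappa+2)^k .$$
With a *powerful teacher*, who answers reset information queries, they bound the membership queries by a cubic and the reset queries by a quartic polynomial in $\Lambda$. With a *normal teacher*, their learner guesses the resets, and the bound becomes exponential in the size of the observation table.

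In this paper, we ask how far these query bounds can be improved. We interpolate between the two teachers by hiding the resets of $j$ of the $k$ clocks. For region-bounded learners and fixed $k$, each of the first $k-1$ hidden clocks costs a factor of about $\kappa$, and the last one does not.

The basic idea of the upper bound is to keep all candidates that are consistent with the answers so far. If they disagree noticeably on some word, we query it. Otherwise we show that their majority vote is computed by a small DTA with $k$ clocks. The level of agreement needed for this depends on the number of states that a candidate can keep secret, and visible clocks do not contribute to that number.

For the lower bounds, the target keeps a random fingerprint of its input in the hidden clocks. On any given word, almost every target agrees with one ideal language, which no permitted hypothesis recognizes. The teacher can answer according to that language until the learner finds a collision of the fingerprint.

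Let $n$ bound the number of transitions of the target, let $h$ be the length of the longest counterexample, and put $j^*=\min(j,k-1)$. Our contributions are the following.

- A region-bounded learner that makes $\mathrm{poly}(n,k,\log\kappa)\cdot(4k\kappa+2)^{j^*}+\log h$ queries, of which $O(nk\log(2n\kappa))$ are reset queries (Theorem 4.2).
- A matching lower bound $\Omega((\kappa/\log(n\kappa))^{j^*})$ for region-bounded learners and fixed $k$ (Theorem 5.3).
- A lower bound $\Lambda^{1-o(1)}$ for region-bounded learners with a normal teacher, as $k\to\infty$ and for $n$ above a polynomial in $k$ and $\log\kappa$. It survives $n/\mathrm{poly}(k,\log(n\kappa))$ queries that reveal all resets (Corollary 5.7).
- A lower bound $\Omega((\kappa/n)^{\lfloor(k-3)/2\rfloor})$ for a normal teacher, fixed $k\ge5$ and $\log\kappa\le n\le\sqrt\kappa$. It allows arbitrary query words, and hypotheses with $2^{\gamma n}$ clocks and $2^{2^{\gamma n}}$ locations for some $\gamma>0$ (Theorem 5.8).

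Our learner knows $n$, $k$ and $\kappa$, and searches exhaustively between queries. It settles the number of queries and is not meant to be practical.

*Structure.* Section 2 fixes the model. Section 3 bounds the number of states of a majority vote, and Section 4 derives the algorithm. Section 5 gives the lower bounds. Section 6 discusses related work, and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Logarithms are binary, and $k,\kappa\ge1$.

### 2.1 Timed automata

A *timed word* $u$ consists of a start time $t_0\in\mathbb R$ and events $(\sigma_1,t_1)\cdots(\sigma_m,t_m)$, with $\sigma_i\in\Sigma$ and $t_0\le t_1\le\dots\le t_m$. Its *timestamps* are $t_0,\dots,t_m$. We write $|u|=m$ and $\mathrm{end}(u)=t_m$. Automata see only the delays, and $t_0=0$ by default.

A *timed automaton* has finitely many locations, clocks and transitions, an initial location, and accepting locations. A transition carries an action, a guard and a set of clocks to reset. A guard is a conjunction of comparisons between clocks and natural numbers. All clocks count as reset at $t_0$. A *complete DTA* has exactly one run on each timed word. Its *verdict* says whether that run accepts. A *symbolic state* is a pair of a location and a clock region. With $k$ clocks and constants at most $\kappa$, there are at most $\Lambda$ regions [1].

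Let $\mathcal D$ be the class of complete DTAs with $k$ clocks, constants at most $\kappa$ and at most $n$ transitions. We write guards as products of intervals. A member of $\mathcal D$ thus has at most $n$ locations and compares each clock with at most $2n$ constants. Up to renaming locations,
$$|\mathcal D|\le2^s,\qquad s=O(nk\log(2n\kappa)).$$

### 2.2 Teachers and learners

The teacher holds a target in $\mathcal D$. A *membership query* returns its verdict on a timed word. An *equivalence query* submits a timed automaton. It succeeds if the two timed languages are equal, and otherwise returns a word on which they differ.

For the *$j$-teacher*, $j$ designated clocks are *hidden* and the others are *visible*. A *reset query* returns the resets of the visible clocks along a timed word. So $j=0$ gives the powerful teacher and $j=k$ the normal one. In some lower bounds we also grant a limited number of *full reset queries*, which return the resets of all clocks.

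**Definition 2.1 (Region-bounded learner).** A learner is *$c$-bounded* if each of its hypotheses has at most $(n\Lambda)^c$ symbolic states and each of its query words has length at most $(n\Lambda h)^c$. Here $h$ is the maximum of $1$ and the lengths of the counterexamples received so far. A learner is *region-bounded* if it is $c$-bounded for some constant $c\ge1$.

A possibly randomized learner *needs $Q$ queries* if the following holds for some target over $\Sigma=\{0,1\}$ and some truthful teacher. With probability at least $1/2$, there is no successful equivalence query among its first $\lfloor Q\rfloor$ membership and equivalence queries.

## 3 Similarity relation on marked words

In this section, we show that candidates that almost always agree have a majority vote with few states. Put
$$B=4k\kappa+2,\qquad N=16n^2k^2B^{j^*},\qquad \varepsilon=\frac1{16N}.$$

**Definition 3.1 (Settled set).** A nonempty set $V\subseteq\mathcal D$ is *settled up to length $\ell$* if, on every word $w$ with $|w|\le\ell$,

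- (S1) more than half of $V$ produce the same visible resets, and
- (S2) at least $(1-\varepsilon)|V|$ members give the same verdict, denoted by $f(w)$.

Fix such $V$ and $\ell$. All words in this section have length at most $\ell$. A *continuation* of $u$ is a sequence of events $v$ such that $uv$ is a timed word of length at most $\ell$. Condition (S2) gives a transfer principle.

> **(T)** If more than $2\varepsilon|V|$ members give the same verdict on $w$ as on $w'$, then $f(w)=f(w')$.

Following [5, 8], let $G$ be the group of increasing bijections $\pi:\mathbb R\to\mathbb R$ with $\pi(t+1)=\pi(t)+1$. It acts on words through their timestamps. The *phase* $[t]$ is $t$ modulo $1$. For a finite set $X$ of phases, $G_X$ consists of the maps that fix every real whose phase is in $X$.

Elements of $G$ preserve all comparisons between time differences and integers. Hence $f(\pi w)=f(w)$, and induction along $v$ gives the following invariance.

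> **(I)** Let $\mathcal A\in\mathcal D$ reach the same location on $u$ and $u'$, and let $uv$ and $u'(\pi v)$ be timed words. Suppose that each clock either has last reset times $t$ on $u$ and $\pi t$ on $u'$, or exceeds $\kappa$ at the first event of both $v$ and $\pi v$. Then $\mathcal A$ gives the same verdict on $uv$ and $u'(\pi v)$.

**Definition 3.2 (Control).** A finite set $X$ of phases *controls* $u$ if $f(uv)=f(u(\pi v))$ whenever $\pi\in G_X$ and both $v$ and $\pi v$ are continuations of $u$.

Different candidates may remember different timestamps. Their majority nevertheless needs only $k$ of them.

**Lemma 3.3.** One can assign to each word $u$ a nonempty set $Y(u)$ of phases such that

- (a) $|Y(u)|\le k$ and $Y(u)$ controls $u$;
- (b) each element of $Y(u)$ is the phase of a timestamp of $u$ in $[\mathrm{end}(u)-\kappa,\mathrm{end}(u)]$;
- (c) $Y(u(\sigma,t))\subseteq Y(u)\cup\{[t]\}$.

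**Definition 3.4 (Similarity).** A *marked word* is a pair $(u,r)$ with $r\in(\mathbb R\cup\{\bot\})^k$. For each $\theta\in Y(u)$, exactly one entry of $r$ is the latest timestamp of $u$ with phase $\theta$. The remaining entries are $\bot$.

Marked words $(u,r)$ and $(u',r')$ are *similar* if some $\pi\in G$ maps $\mathrm{end}(u)$ to $\mathrm{end}(u')$, maps $r$ to $r'$, and satisfies $f(uv)=f(u'(\pi v))$ whenever $v$ and $\pi v$ are continuations of $u$ and $u'$, respectively.

Similarity is symmetric. Because of the length bound, it need not be transitive.

**Theorem 3.5.** Every set of pairwise dissimilar marked words has fewer than $4NB^{2k}$ elements.

The point of the theorem is that it holds although $1/\varepsilon$ contains only $j^*$ factors $B$.

## 4 Learning DTA with hidden clocks

### 4.1 Hypothesis construction

Let $V$ be settled up to length $\ell$. Go through the lengths $0,1,\dots,\ell$ in order. For each length, keep selecting marked words that are dissimilar to all those selected before, as long as this is possible. Every marked word is then similar to a selected one that is no longer.

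The selected words are the locations of a DTA $\mathcal H$ with $k$ clocks. The first one is a marked empty word at time $0$, and it is initial. A location $(u,r)$ is accepting if $f$ accepts $u$.

Consider a location $(u,r)$ with $|u|<\ell$. We divide the times $t\ge\mathrm{end}(u)$ into *cells*, using the entries $r_i\ne\bot$. The *late* cell consists of the times at which some $t-r_i$ exceeds $2\kappa$. The other times are classified by comparing each $t-r_i$ with $0,1,\dots,2\kappa$. Reading $t-r_i$ as the value of clock $i$ turns each cell into a union of disjoint guards.

For each action $\sigma$ and each cell, choose one time $t$ in the cell and put $u'=u(\sigma,t)$. Obtain $r'$ from $r$ in two steps.

1. Keep the entries with phase in $Y(u')\setminus\{[t]\}$, and replace the others by $\bot$.
2. If $[t]\in Y(u')$, write $t$ into a position that holds $\bot$.

By Lemma 3.3, this is possible and $(u',r')$ is a marked word. The $\sigma$-transitions for this cell reset the clock that received $t$, if there is one. They lead to a selected word that is similar to $(u',r')$ and no longer. Missing transitions are filled in arbitrarily.

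**Lemma 4.1.** The complete DTA $\mathcal H$ agrees with $f$ on all words of length at most $\ell$. It has $k$ clocks, constants at most $2\kappa$, and at most $n^2\Lambda^8$ symbolic states.

### 4.2 Learning algorithm

**Algorithm 1.** Start with $V=\mathcal D$ and $\ell=1$. Repeat the following steps until an equivalence query succeeds.

1. If (S1) fails on some word of length at most $\ell$, ask a reset query on a shortest such word.
2. Otherwise, if (S2) fails on some word of length at most $\ell$, ask a membership query on it.
3. Otherwise, submit a hypothesis with the properties in Lemma 4.1. If the counterexample is longer than $\ell$, set $\ell$ to twice its length.
4. Remove from $V$ all candidates that contradict the answer.

### 4.3 Complexity

**Theorem 4.2.** Algorithm 1 learns every target in $\mathcal D$ from the $j$-teacher. It asks at most $s$ reset queries, $s+\log h+1$ equivalence queries, and
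$$256\,s\,n^2k^2(4k\kappa+2)^{\min(j,k-1)}$$
membership queries. Its words have length at most $2h$, and it is $8$-bounded.

For the powerful teacher, the total is polynomial in $n$, $k$, $\log\kappa$ and $\log h$. For the normal teacher, it is $n^{O(1)}\Lambda^{1+o(1)}+\log h$ as $k\to\infty$.

The powerful teacher of [22] receives clock valuations instead of delays. This costs at most a factor of two, provided that it reports the resets up to the first invalid step, as it does in the tables of [22]. Before a query on $w$, we compute the valuations from the majority resets on the proper prefixes of $w$, and ask for the resets of that clocked word. The answer either removes more than half of $V$ or gives the true resets on $w$.

## 5 Lower bounds

### 5.1 Fingerprint families

All our lower bounds use the same adversary. Fix a set of *allowed* words and a set of *allowed* hypotheses.

**Definition 5.1 (Fingerprint family).** An *$(R,\delta,h)$-family* consists of targets in $\mathcal D$ indexed by $R$ independent random keys, a timed language $E$, and disjoint sets of words $W_1,\dots,W_R$, called *components*. They satisfy three conditions.

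- (F1) The visible resets do not depend on the keys. On a word of $W_i$, the verdict and all resets depend only on key $i$. Outside the components, they depend on no key.
- (F2) On each allowed word of a component, the verdict disagrees with $E$ with probability at most $\delta$.
- (F3) For each $i$, every allowed hypothesis disagrees with $E$ on some allowed word of $W_i$ of length at most $h$.

**Lemma 5.2.** Suppose that an $(R,\delta,h)$-family exists. Consider a learner that makes at most $R/2$ full reset queries, and that submits only allowed words and hypotheses as long as no counterexample is longer than $h$. This learner needs $\frac R4\lfloor\frac1{8\delta}\rfloor$ queries. In the event that establishes this bound, the counterexamples to these queries have length at most $h$.

### 5.2 The exact exponent

The first family is simple. One clock checks that the events occur at times $1,2,3,\dots$, and $j^*$ hidden clocks count them modulo secret primes. The ideal language asks for one exact number of events.

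**Theorem 5.3.** Fix $k\ge2$, $1\le j\le k$ and $c\ge1$. For all $n\ge n_0(k)$ and all large $\kappa$, every $c$-bounded learner needs
$$\Omega\Big(\big(\kappa/\log(n\kappa)\big)^{\min(j,k-1)}\Big)$$
queries from the $j$-teacher.

With Theorem 4.2, this shows that the optimal exponent of $\kappa$ is $\min(j,k-1)$ for every $c\ge8$. The proof uses both restrictions in Definition 2.1, and its counterexamples have length up to about $(n\Lambda)^c$. The next two families restrict neither the query words nor the constants of the hypotheses.

### 5.3 Counters in hidden clocks

A *counter program* has a finite control with accepting states, and $j\ge1$ counters in $\mathbb Z_P$ that are initially zero. In each *step* it reads one bit. The state and the bit determine an instruction, which tests one counter for zero, adds a constant to it, and moves to a state that may depend on the test.

Let $P=dm$, with $d,m\ge1$ and $2m-1\le\kappa$. A *tick* is a group of $j$ simultaneous events. A timed word is *well formed* if it consists of ticks at times
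$$0=\tau_0<\tau_1<\cdots,\qquad \tau_{g+d}=\tau_g+1,$$
and the number of ticks is a multiple of $2P$. Each successive block of $2P$ ticks represents one step. The action of its first event is the bit read in that step.

We store a counter in a clock that is reset at every $P$-th tick. The value of the counter is the position of those ticks modulo $P$.

*Example.* Let $d=1$ and $P=5$, and let a counter hold $3$. Its clock is reset at tick $3$ of the step. To add $4$, we reset it again when it shows $4$, at tick $7$. The next regular reset is at tick $12$. This is tick $2$ of the next step, and $3+4\equiv2\pmod 5$.

**Lemma 5.4.** A counter program with $q$ states yields a complete DTA over $\{0,1\}$ with $j$ counter clocks, $d+1$ further clocks, constants at most $\kappa$, and $O(qjd^2)$ transitions. It accepts exactly the well-formed words whose bits the program accepts. The resets of the further clocks do not depend on the program. Those of the counter clocks depend on it only through the instructions started so far.

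Call a timed automaton *$\mu$-small* if it has at most $\mu$ clocks and $2^\mu$ locations. It may be nondeterministic and have arbitrary constants. The usual fooling-set argument provides (F3) for such hypotheses.

**Lemma 5.5.** For $x,y\in\{0,1\}^M$, let $u_xv_y$ be words of length at most $h$ with identical timestamps, where all $u_x$ have the same length. Suppose that $u_xv_y\in E$ exactly when $x=y$. If $\mu(1+\log(h+1))<M$, then every $\mu$-small automaton disagrees with $E$ on one of these words.

### 5.4 Regions and reset queries

The second family reads an index $i\le R$ and two strings $x,y\in\{0,1\}^M$. It accepts if $A_ix=A_iy$, where $A_i\in\mathbb Z_P^{j\times M}$ is a secret matrix.

**Theorem 5.6.** There is an absolute constant $C_0$ with the following property. Let $1\le j\le k-2$, let $M\ge1$, and let $R$ be a power of two. Put
$$P=(k-j-1)\lceil\kappa/2\rceil,\qquad h=C_0k^3\kappa(M+\log R).$$
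Suppose that $n\ge C_0RMk^4$ and $\mu(1+\log(h+1))<M$. Then every learner with $\mu$-small hypotheses and at most $R/2$ full reset queries needs $\frac R4\lfloor P^j/8\rfloor$ queries from the $j$-teacher. Counterexamples of length at most $h$ suffice to force this.

Spending about $k/\log k$ clocks on the ticks recovers almost all of $\Lambda$, including the factor $k!$.

**Corollary 5.7.** For every $c\ge1$ there is a constant $C$ with the following property. Suppose that
$$r:=\frac{n}{Ck^5\log^2(2n\kappa)}\ge1 .$$
Then every $c$-bounded learner needs $\Lambda^{1-o(1)}$ queries from the normal teacher, even if it may also ask $r$ full reset queries. The term $o(1)$ tends to zero as $k\to\infty$, uniformly in $n$ and $\kappa$.

By Theorem 4.2 with $j=0$, a budget of $O(nk\log(2n\kappa))$ full reset queries makes the total polynomial. So the amount of reset information that a learner needs is nearly linear in the number of transitions.

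### 5.5 Hypotheses of doubly exponential size

Without any limit on hypotheses, the halving algorithm [18] succeeds with $s+1$ equivalence queries. It submits the majority vote of all remaining candidates, a product automaton with up to $k2^s$ clocks and $n^{2^s}$ locations. The last family shows that nearly this size is necessary.

This family reads an arbitrarily long list of strings in $\{0,1\}^b$, where $b=\Theta(n)$. It evaluates one monomial per string at secret points and sums the results. The ideal language has to remember the multiplicities of all $2^b$ strings.

**Theorem 5.8.** For every fixed $k\ge5$ there is $\gamma>0$ with the following property. Let $\kappa$ be large and $\log\kappa\le n\le\sqrt\kappa$. Then every learner whose hypotheses have at most $2^{\gamma n}$ clocks and $2^{2^{\gamma n}}$ locations needs
$$\Omega\Big((\kappa/n)^{\lfloor(k-3)/2\rfloor}\Big)$$
queries from the normal teacher.

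In this range $s=O(n\log\kappa)$, so the top exponent $\gamma n$ is optimal up to a factor $O(\log\kappa)$. The counterexamples in this theorem are exponentially long.

## 6 Related work

**Learning timed automata.** The closest work is [22]. It extends the one-clock algorithms of An et al. [2], who already distinguish teachers with and without reset information. Xu, An and Zhan [25] handle the unknown resets of one clock by constraint solving, and Doveri, Ganty and Srivathsan [9] learn a canonical one-clock automaton. Henry, Jéron and Markey [13] treat event-recording automata with unobservable resets. Waga [24] learns general DTAs without reset information. His query bound is exponential in the number of locations and doubly exponential in the number of clocks. These works give algorithms, and do not determine the optimal number of queries.

**Query complexity.** Verwer, de Weerdt and Witteveen [23] show that DTAs with two clocks cannot be identified efficiently from data, because distinguishing words can be exponentially long. That argument bounds the length of words, whereas we bound the number of queries. Kruger, Garhewal and Vaandrager [16] prove query lower bounds for untimed machines. Chase and Freitag [7] and Zhou [26] derive query bounds for finite and nominal automata from combinatorial dimensions.

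**Techniques.** Querying a disputed word, and otherwise proposing the majority, is the method of Hegedűs [11] and Hellerstein et al. [12]. Our addition is Theorem 3.5 with Lemma 4.1, which show how much agreement makes the majority a small DTA. The group $G$ and the use of least supports to build timed automata come from [5, 8]. The greedy selection of states for words of bounded length is due to Kaneps and Freivalds [15].

Our adversary is in the spirit of Angluin's approximate fingerprints [4]. The hash functions are classical: residues modulo random primes [10], random linear maps [6], and polynomial fingerprints of multisets [17], analysed with the Schwartz–Zippel lemma [21, 27]. Preserving a value by resetting a clock periodically is also standard [1, 14]. For fooling sets see [19], and for estimates on primes see [20].

## 7 Conclusion and Future work

For region-bounded learners, the dependence on $\Lambda$ in the query bounds of [22] can be reduced to polylogarithmic with a powerful teacher. With a normal teacher it can be reduced to $\Lambda^{1+o(1)}$ as $k$ grows, and no further. For fixed $k$ and $j$ hidden clocks, the optimal exponent of $\kappa$ is $\min(j,k-1)$.

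Two gaps remain outside this model. If query words and hypothesis constants are unrestricted, as in Theorem 5.6, we only know that the exponent for the normal teacher lies between $k-2$ and $k-1$. We also do not know whether the exponent of about $k/2$ in Theorem 5.8 is optimal.

## A Proofs of Lemmas and Theorems

### Proof of Lemma 3.3

Let $\theta_0=[\mathrm{end}(u)]$, and let $K$ be the set of continuations $v$ such that $f$ accepts $uv$. Call a finite set of phases *good* if it contains $\theta_0$ and controls $u$. Maps that fix $\mathrm{end}(u)$ permute the continuations. So a set $X\ni\theta_0$ is good exactly when $G_X$ preserves $K$. The set $\Phi$ of phases of all timestamps of $u$ is good. Let $X$ be a good set of minimum size.

*The set $X$ is contained in every good set $X'$.* Suppose that $\theta\in X\setminus X'$. Put $Z=X\setminus\{\theta\}$, which contains $\theta_0$. Let $J$ be the open arc between consecutive phases of $Z$ that contains $\theta$.

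For $\alpha\in J$, put $K_\alpha=\pi K$, where $\pi\in G_Z$ sends $\theta$ to $\alpha$. Two choices of $\pi$ differ by an element of $G_X$, so $K_\alpha$ is well defined. Moreover, $\rho K_\alpha=K_{\rho\alpha}$ for $\rho\in G_Z$.

Some element of $G_{Z\cup X'}$ moves $\theta$ to a nearby $\alpha\ne\theta$. It preserves $K$, so $K_\alpha=K_\theta$. The group $G_Z$ can map $\{\theta,\alpha\}$ to any two-element subset of $J$. Hence all the sets $K_\beta$ with $\beta\in J$ are equal. Thus $Z$ is good, contrary to minimality.

*The set $X$ is small.* Let $\theta\in X\setminus\{\theta_0\}$. Say that a candidate *holds* $\theta$ if one of its clocks was last reset at a time in $[\mathrm{end}(u)-\kappa,\mathrm{end}(u)]$ with phase $\theta$. At least $(1-2\varepsilon)|V|$ candidates hold $\theta$. Otherwise (I) and (T) would make $\Phi\setminus\{\theta\}$ good, although it does not contain $X$.

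In particular, all phases of $X$ satisfy (b). Each candidate holds at most $k$ phases, so $(|X|-1)(1-2\varepsilon)\le k$. Since $2\varepsilon(k+1)<1$, we get $|X|\le k+1$.

*Definition of $Y(u)$.* If $|X|\le k$, put $Y(u)=X$. If $|X|=k+1$, put $Y(u)=X\setminus\{\theta_0\}$. In the second case, at least $(1-2k\varepsilon)|V|>2\varepsilon|V|$ candidates hold all $k$ phases of $Y(u)$. All last reset times of these candidates are fixed by $G_{Y(u)}$. So $Y(u)$ controls $u$ by (I) and (T). This proves (a) and (b).

For (c), let $\pi\in G_{Y(u)\cup\{[t]\}}$, and let $v$ continue $u(\sigma,t)$. Both $(\sigma,t)v$ and its image $(\sigma,t)(\pi v)$ continue $u$. By (a), the set $Y(u)\cup\{[t]\}$ is therefore good for $u(\sigma,t)$. It contains the least good set of that word, and hence $Y(u(\sigma,t))$. ∎

### Proof of Theorem 3.5

Translate all the marked words so that they end at time $0$. For a word that ends no later than $0$, the *configuration* of a candidate consists of its location and its $k$ last reset times. Reset times before $-\kappa$ are replaced by $\bot$.

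We count orbits of tuples by placing their entries one at a time. Let $Z\ni[0]$ have at most $2k$ phases. Under $G_Z$, the set $[-\kappa,0]\cup\{\bot\}$ has at most $B$ orbits, and a closed unit interval with integer ends has at most $4k+1$. In the counts below, at most $2k$ phases are fixed whenever an entry is placed.

**Step 1: substitutes and tags.** To each word $u$ ending at $0$ we assign a *tag* and a *substitute* $\bar u$, with $|\bar u|=|u|$ and $\mathrm{end}(\bar u)\le0$. We also define when a configuration *fits* a tag. Three properties will hold.

1. We have $f(\bar uv)=f(uv)$ for all continuations $v$ of $u$.
2. For more than half of the candidates, the configuration on $\bar u$ fits the tag.
3. Let $X\ni[0]$ have at most $k+1$ phases. For each candidate and each tag, the fitting configurations meet at most $N$ orbits of $G_X$.

*Case $j<k$.* Put $\bar u=u$. The tag is the visible part of the configuration shared by more than half of $V$, which exists by (S1). A configuration fits if it has this visible part. Only the location and $j$ entries are free, so at most $nB^j\le N$ orbits are met.

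*Case $j=k$.* Let $u|_T$ be obtained by replacing each timestamp $t$ by $\min(t,T)$. The tag is the largest $D\in\{0,\dots,\kappa+1\}$ such that $u|_{-D}$ has property 1. Put $\bar u=u|_{-D}$.

A configuration of $\mathcal A$ fits $D$ if some entry is $\bot$, or if some clock has a reset time $t$ with $t+b\in[-D-1,-D]$. Here $b$ is $0$ or a constant with which $\mathcal A$ compares that clock. The number of orbits met is at most
$$nk\big((2n+1)(4k+1)+1\big)B^{k-1}\le N .$$

It remains to check property 2. If $D=\kappa+1$, all entries are $\bot$. Otherwise, consider a candidate whose configuration on $\bar u$ does not fit. All its last resets occur before $-D-1$, and no guard changes its truth value during $[-D-1,-D]$. It therefore takes the same transitions on $u|_{-D-1}$ as on $\bar u$, with the same reset times. By (T) and the maximality of $D$, there are at most $2\varepsilon|V|<|V|/2$ such candidates.

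**Step 2: equal marks and tags.** The pairs of a mark $r$ and a tag form at most $B^{2k}$ orbits under $G_{\{[0]\}}$, where a tag $D$ is left fixed. Suppose that there are $4NB^{2k}$ pairwise dissimilar marked words. Then $4N$ of them have their pairs in one orbit.

Moving each of these by an element of $G_{\{[0]\}}$ preserves control, dissimilarity and properties 1–3. We obtain words $u_1,\dots,u_{4N}$ with a common mark $r$ and a common tag. Let $X$ consist of $[0]$ and the phases in $r$. This set controls every $u_i$. For $i\ne i'$, dissimilarity gives a common continuation $v_{ii'}$ with
$$f(u_iv_{ii'})\ne f(u_{i'}v_{ii'}).$$

**Step 3: each pair is rarely confused.** Say that a candidate *confuses* $i$ and $i'$ if its configurations on $\bar u_i$ and $\bar u_{i'}$ lie in one $G_X$-orbit. We claim that at most $2\varepsilon|V|$ candidates do so.

Let $\Psi$ consist of $X$ and all phases in the words $v_{ii'}$. For $\theta\in X$, let $J_\theta$ be the open arc from $\theta$ to the next phase of $\Psi$. Choose $\pi\in G_X$ that moves into these arcs all phases of the substitutes that are not in $X$. For every continuation $v$ of $u_i$, property 1 and control give
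$$f((\pi\bar u_i)v)=f(\bar u_i(\pi^{-1}v))=f(u_i(\pi^{-1}v))=f(u_iv).$$

Suppose that a candidate confuses $i$ and $i'$. Then some $\rho\in G_X$ maps its configuration on $\pi\bar u_i$ to its configuration on $\pi\bar u_{i'}$. Each gap of $X$ contains exactly one arc $J_\theta$. Within that arc, $\rho$ matches the phases of the two configurations in an order-preserving way.

Extend these finite matchings to increasing bijections of the arcs, and use the identity elsewhere. This gives an element of $G_\Psi$ that maps the first configuration to the second. It fixes $v_{ii'}$. By (I), the candidate gives the same verdict on $(\pi\bar u_i)v_{ii'}$ and $(\pi\bar u_{i'})v_{ii'}$. These two words do not depend on the candidate, and $f$ separates them. The claim follows from (T).

**Step 4: counting.** By Step 3, the average number of pairs confused by a candidate is at most $2\varepsilon\binom{4N}2<N$. On the other hand, a candidate whose configuration fits the tag on $m$ of the substitutes confuses at least $m-N$ pairs, by property 3. By property 2, the average of $m$ exceeds $2N$. So the average number of confused pairs exceeds $N$, a contradiction. ∎

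### Proof of Lemma 4.1

We prove an invariant for words $w$ of length at most $\ell$. If $\mathcal H$ reaches $(u,r)$ on $w$, then $|u|\le|w|$, and there is $\pi\in G$ such that

- $\pi$ maps $\mathrm{end}(u)$ to $\mathrm{end}(w)$;
- $\pi$ maps each $r_i\ne\bot$ to the last reset time of clock $i$ of $\mathcal H$;
- $f(uv)=f(w(\pi v))$ whenever $\pi v$ continues $w$.

Taking $v$ empty then shows that $\mathcal H$ agrees with $f$. Initially the invariant holds with the identity.

Let $|w|<\ell$, let the next event be $(\sigma,t^*)$, and put $t'=\pi^{-1}t^*$. The automaton uses the cell of $t'$. Let $t$ be the chosen time of that cell, and let $r'$ be the mark constructed for $u(\sigma,t)$. We claim that some $\rho\in G$ maps $t$ to $t'$, fixes the entries of $r'$ other than $t$, and satisfies
$$f(u(\sigma,t)v)=f(u(\sigma,t')(\rho v))$$
for all continuations $v$ of $u(\sigma,t)$.

If the cell is not late, then $t$ and $t'$ compare in the same way with all points of $r_i+\mathbb Z$, for every $r_i\ne\bot$. So some $\rho\in G_{Y(u)}$ maps $t$ to $t'$, and the claim follows from control.

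If the cell is late, then $t,t'>\mathrm{end}(u)+\kappa$ by Lemma 3.3(b). Every clock of every candidate exceeds $\kappa$ at both times. By (I), translation by $t'-t$ satisfies the displayed equation. Lemma 3.3(b) also shows that $t$ is the only entry of $r'$ other than $\bot$. This proves the claim.

Let $\eta\in G$ witness the similarity from the next location to $(u(\sigma,t),r')$. The word of that location has length at most $|u|+1\le|w|+1$. So all the equalities apply to every suffix that is short enough to continue $w(\sigma,t^*)$, and $\pi\rho\eta$ restores the invariant.

For the size, note that $\Lambda\ge8^k$ and
$$B^k\le k^k2^k(2\kappa+2)^k\le \mathrm e^k\Lambda\le\Lambda^{3/2}.$$
By Theorem 3.5, the number of locations is at most $64n^2k^2B^{3k-1}\le16kn^2B^{3k}\le n^2\Lambda^6$. The number of regions is at most $2^k\Lambda\le\Lambda^2$. ∎

### Proof of Theorem 4.2

The target is never removed from $V$. A reset query leaves at most half of $V$, so there are at most $s$ reset queries. A membership query leaves less than a fraction $1-\varepsilon$, so there are at most $s/\varepsilon=16Ns$ membership queries.

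On a counterexample of length at most $\ell$, the target disagrees with $f$ by Lemma 4.1. At most a fraction $\varepsilon$ of $V$ survives, so this happens at most $s$ times. The other counterexamples have length at least $2$, and each is more than twice as long as the previous one of its kind. There are at most $\log h$ of them. Hence the algorithm ends with a successful query within the stated bounds. Always $\ell\le2h$, so it is $8$-bounded by Lemma 4.1.

Every step is effective. Delays above $2\kappa+1$ can be shortened to $2\kappa+1$ without changing any run involved. The remaining words of length at most $\ell$ form finitely many $G$-orbits, with computable rational representatives. So (S1) and (S2) can be checked, and a hypothesis can be found by enumeration. ∎

### Proof of Lemma 5.2

Draw the keys at random. Initially every component is *closed*. A *test* of a closed component compares the target with $E$ on an allowed word of that component. The test *passes* if they agree. Otherwise it fails and *opens* the component. A full reset query on a word of a component also opens it.

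A membership query in a closed component counts as a test. On an equivalence query, the teacher takes the first closed component and tests the word supplied by (F3). If the test passes, that word is a true counterexample and is returned. If it fails, the teacher tries the next closed component. When none is left, the teacher answers in any truthful way. So success, or a counterexample longer than $h$, requires all components to be open.

Put $D=\lfloor1/(8\delta)\rfloor$. Fix the coins of the learner and all keys except key $i$. By (F1), while $W_i$ is closed, the interaction coincides with the one in which all tests of $W_i$ pass. The tested words of $W_i$ thus follow a list that does not depend on key $i$. By (F2), one of its first $D$ tests fails with probability at most $D\delta\le1/8$.

By Markov's inequality, with probability at least $1/2$ fewer than $R/4$ components are opened by one of their first $D$ tests. Full reset queries open at most $R/2$. In this event, more than $R/4$ components must each pass $D$ tests before all components are open. A query contains at most one passed test, and a closed component remains after such a query. So some component is still closed after $RD/4$ queries. Averaging over the keys gives one target with the required property. ∎

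### Proof of Theorem 5.3

Put $T=\lceil(n\Lambda)^c\rceil$ and $\ell=(n\Lambda T)^c$. Allow words of length at most $\ell$, and hypotheses with at most $T$ symbolic states. Call a word *regular* if its events occur at times $1,2,\dots,g$ for some $g\ge0$. Let $E$ consist of the regular words of length $T$. Take $R=1$, with all words in the single component.

The key consists of independent uniform primes $p_1,\dots,p_{j^*}\in(\kappa/2,\kappa]$. The target has hidden clocks $x_1,\dots,x_{j^*}$ and one more clock $z$. It never resets any remaining clock. At every event it resets $z$, and it enters a rejecting sink unless $z=1$. It resets $x_i$ when $x_i=p_i$.

At event $g$ of a regular word, $x_i$ therefore shows the representative of $g$ modulo $p_i$ in $\{1,\dots,p_i\}$. The target moves to an accepting location if every $x_i$ shows the representative of $T$. Otherwise it moves to its initial location, which is rejecting. This takes $2^{O(k)}$ transitions, and (F1) holds.

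The target can disagree with $E$ only on a regular word of length $g\ne T$, and only if every $p_i$ divides $g-T$. For an allowed word, $0<|g-T|\le\ell$. This integer has at most $\log\ell/\log(\kappa/2)$ prime divisors in $(\kappa/2,\kappa]$, and that interval contains $\Omega(\kappa/\log\kappa)$ primes. Since $\log\ell=O(\log(n\kappa))$, condition (F2) holds with
$$\delta=O\big((\log(n\kappa)/\kappa)^{j^*}\big).$$

For (F3), take a regular word of length $T$. If the hypothesis rejects it, we are done. Otherwise an accepting run visits some symbolic state twice. All clock values on this run are integers. So at the two visits, each clock either has the same value or exceeds its largest constant both times. Deleting the part in between gives an accepted regular word of smaller length, which is not in $E$.

We have a $(1,\delta,T)$-family. A $c$-bounded learner submits only allowed queries while all counterexamples have length at most $T$. Lemma 5.2 gives the bound. ∎

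### Proof of Lemma 5.4

*Checking the format.* The further clocks are $z_0,\dots,z_{d-1}$ and $y$, with the indices of $z$ read modulo $d$. The first event of tick $g$ checks that

- $z_0=0$, if $g=0$;
- $z_{g-1}>0$, if $g\ge1$;
- $z_g=1$, if $g\ge d$.

It then resets $z_g$. The other events of the tick check that $z_g=0$.

The first event of each step resets $y$. A tick with $g\ge d$ that is not the first of its step is declared the last one if $g\equiv-1\pmod d$ and $y\ge2m-1$. If all checks have passed, this identifies exactly tick $2P-1$ of the step. A failed check leads to a rejecting sink and resets all clocks. Nothing else leads to the sink, and this part of the automaton does not depend on the program.

*Keeping the counters.* The counter clock $x_i$ is handled at the $i$-th event of each tick. It is *due* if $x_i\in\{0,m\}$, and a due clock is reset. The value $0$ occurs here only at tick $0$. Without other resets, $x_i$ is therefore due at every $P$-th tick.

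We maintain the following invariant. If counter $i$ holds $v\in\{0,\dots,P-1\}$ at the start of a step, then $x_i$ is next due at tick $v$ of that step. This is true initially.

*Executing an instruction.* Suppose that the instruction adds $a=da_1+a_0$ to counter $i$, where $0\le a_0<d$ and $0\le a_1<m$. The automaton waits until $x_i$ is first due in the step. It records whether this is the first tick of the step, which is the zero test.

After this reset, it waits until $x_i=a_1$, with no waiting if $a_1=0$. It lets $a_0$ further ticks pass and resets $x_i$ again. This happens at tick $v+a\le2P-2$. Since $a<P$, the clock is not due in between. Afterwards it is due at the ticks congruent to $v+a$ modulo $P$, so the invariant is preserved.

At the end of the step the automaton updates the program state. It accepts only at step boundaries, and there exactly when the program state is accepting.

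*Size.* A location records the program state, the bit, $g\bmod d$, the position within the tick, a countdown below $d$, and constantly many flags. Its guards involve at most four clocks and constantly many constants. This gives $O(qjd^2)$ transitions. ∎

### Proof of Lemma 5.5

If the automaton rejects some $u_xv_x$, we are done. Otherwise fix an accepting run on each $u_xv_x$. The timestamps are common to all these words. So the state after $u_x$ is determined by the location and by the position of the last reset of each clock. There are at most $2^\mu(h+1)^\mu<2^M$ possibilities. Hence two strings $x\ne y$ give the same state, and the automaton accepts $u_xv_y\notin E$. ∎

### Proof of Theorem 5.6

Use Lemma 5.4 with $d=k-j-1$ and $m=\lceil\kappa/2\rceil$, and let the counter clocks be the hidden ones. Key $i$ is a uniform matrix $A_i\in\mathbb Z_P^{j\times M}$.

The program first reads $i$ in $\log R$ steps, without changing the counters. It then spends $j$ steps on each of the bits $x_1,\dots,x_M,y_1,\dots,y_M$. It reads the bit in the first of these steps and ignores the other input bits. For $x_t$ it adds $x_t$ times column $t$ of $A_i$ to the counters. For $y_t$ it subtracts $y_t$ times that column. In $j$ final steps it tests all counters, and it accepts if they are all zero. Inputs of any other length are rejected.

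The program has $O(RMj)$ states, so the target has $O(RMk^4)$ transitions. A complete input corresponds to a timed word of length
$$2Pj\big(\log R+(2M+1)j\big)\le h,$$
if $C_0$ is large enough.

Let $W_i$ consist of the words that begin with $\log R$ well-formed steps encoding $i$. Let $E$ consist of the complete well-formed inputs with $x=y$. Condition (F1) follows from Lemma 5.4.

The target can disagree with $E$ only if $x\ne y$ and $A_i(x-y)=0$. Since $x-y$ has an entry $\pm1$, the vector $A_i(x-y)$ is uniform in $\mathbb Z_P^j$. So (F2) holds for all words, with $\delta=P^{-j}$.

For (F3), fix $i$, put $\tau_g=g/d$, and set all ignored actions to $0$. Cut the word after the part that encodes $x$, and apply Lemma 5.5. Lemma 5.2 now gives the theorem. ∎

### Proof of Corollary 5.7

Put $\lambda=\log(2n\kappa)$. The assumption implies $k\le n$. Each clock at least doubles the number of regions. So the hypotheses of a $c$-bounded learner are $\mu$-small for $\mu=c\log(n\Lambda)=O(k\lambda)$.

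For $M,R\le n$, the length in Theorem 5.6 satisfies $\log(h+1)=O(\lambda)$. We can thus choose $M=O(k\lambda^2)$ with $\mu(1+\log(h+1))<M$. Let $R$ be the power of two in $[2r,4r)$. If $C$ is large enough, then $C_0RMk^4\le n$, and in particular $M,R\le n$.

Apply Theorem 5.6 with $j=k-1-\lceil k/\log k\rceil$. Its bound also holds for the normal teacher, who reveals less. We have
$$\log P^j\ge j\big(\log(k\kappa)-\log\log k-1\big)=(1-o(1))\,k\log(k\kappa).$$
Since $\Lambda\le(8k\kappa)^k$, this gives $P^j\ge\Lambda^{1-o(1)}$, uniformly in $n$ and $\kappa$. ∎

### Proof of Theorem 5.8

Put $e=\lfloor(k-3)/2\rfloor$. By Bertrand's postulate, there is a prime $P$ with $\kappa/4<P\le(\kappa+1)/2$. Use Lemma 5.4 with $d=1$, $m=P$ and $2e+1$ counters $U_1,\dots,U_e,S_1,\dots,S_e,Z$. This takes $2e+3\le k$ clocks. Any remaining clock is never reset.

*A macro.* Let $\alpha,\beta\in\mathbb Z_P$ be constants, and suppose that $Z=0$. Consider two consecutive loops.

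1. While $U\ne0$, add $-1$ to $U$, add $1$ to $Z$, and add $\beta$ to $S$.
2. Add $1$ to $Z$ and $-\alpha$ to $U$, and repeat this until $Z=0$.

If $U$ initially holds $v\in\{0,\dots,P-1\}$, the loops run $v$ and $P-v$ times. They replace $(U,S)$ by $(\alpha v,S+\beta v)$ and restore $Z=0$. Pad the two loop bodies to equal length. The macro then has $O(1)$ states and takes $O(P)$ steps. Its exact duration does not depend on $v$, $\alpha$ or $\beta$.

*The program.* The key consists of independent uniform values $a_{i,t}\in\mathbb Z_P$, for $i\le e$ and $t\le b$. The program repeatedly reads a flag bit.

- On flag $1$, it increases every $U_i$ from $0$ to $1$. It then reads bits $x_1,\dots,x_b$, and after $x_t$ it multiplies every $U_i$ by $a_{i,t}^{x_t}$, using the macro also when $x_t=0$. Finally it adds every $U_i$ to $S_i$ and clears $U_i$.
- On flag $0$, it tests all $S_i$ in $e$ steps and accepts if they are all zero. Longer inputs are rejected.

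Input bits that arrive during the other steps are ignored. The list of strings encoded by an input is therefore independent of the key. The program has $O(eb)$ states, so the target has $O(k^2b)$ transitions. Choose $b=\Theta(n)$ with $b\le n$ so that this number is at most $n$.

*The family.* Take $R=1$, with all words allowed and in the single component. Condition (F1) holds because no clock is visible. Let $m_x$ be the number of times that $x\in\{0,1\}^b$ is listed. Let $E$ consist of the complete well-formed inputs in which $P$ divides every $m_x$. At the end of a complete input,
$$S_i=\sum_x m_x\prod_{t=1}^b a_{i,t}^{x_t}\pmod P .$$
So every target accepts all of $E$. For a complete input outside $E$, the sum is a nonzero polynomial of degree at most $b$ over the field $\mathbb Z_P$. By the Schwartz–Zippel lemma, such a polynomial vanishes at a uniform point with probability at most $b/P$. The $e$ points are independent, so (F2) holds with $\delta=(b/P)^e\le(4n/\kappa)^e$.

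For (F3), put $M=2^{b-1}$, and identify $\{0,1\}^M$ with the functions $\varphi:\{0,1\}^{b-1}\to\{0,1\}$. Let $u_\varphi$ list the $M$ strings in the graph of $\varphi$ once. Let $v_\psi$ list the graph of $\psi$ exactly $P-1$ times and then finish the input. All words $u_\varphi v_\psi$ have the same timestamps, and $u_\varphi v_\psi\in E$ exactly when $\varphi=\psi$.

These words have length $h=O(k^2b2^b\kappa^3)$. Since $n\ge\log\kappa$, we have $\log(h+1)=O(n)$. For small enough $\gamma>0$ and large $\kappa$, the value $\mu=2^{\gamma n}$ therefore satisfies $\mu(1+\log(h+1))<M$. Lemma 5.5 gives (F3), and Lemma 5.2 completes the proof. ∎
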